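\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dB}{\overleftarrow{dB}}

\begin{document}

\begin{center}
{\large\textbf{Hypercontractivity and critical moments for forward-backward doubly stochastic differential equations with jumps}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper we ask how many moments the end values $Y_0$ and $y_T$ of a fully coupled forward-backward doubly stochastic differential equation with jumps possess. The coefficients are Lipschitz and strongly monotone, and $y$ and $Y$ have the same dimension. If the terminal datum is merely square integrable and the other data are bounded, then $Y_0$ has all moments of order less than $1+1/\kappa$, where $\kappa<1$ is an explicit constant of the noise coefficients. This exponent is best possible. Without jumps, $y_T$ has the mirror property. With jumps, $y_T$ may have no moment of order greater than two, even for deterministic coefficients and zero boundary data.

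For the backward equation alone we find all pairs $2\le p,q<\infty$ such that every Lipschitz equation with given contraction constants and bounded free terms carries $L^p$ into $L^q$. This extends Nelson's hypercontractivity theorem, for $p\ge2$, to nonlinear equations with jumps.
\end{abstract}

\section{Introduction}\label{sec1}

Backward doubly stochastic differential equations (BDSDEs in short) go back to Pardoux and Peng, \cite{PP}, who solved them in $L^2$ and used them to represent solutions of stochastic PDEs. Poisson jumps were added by Sun and Lu in \cite{SL}. Peng and Shi, \cite{PS}, solved fully coupled forward-backward systems of this kind (FBDSDEs in short) under monotonicity conditions, and Zhu and Shi, \cite{ZS}, did so with jumps. Then Al-Hussein and Gherbal, \cite{AG}, gave sufficient optimality conditions for a controlled FBDSDE with jumps. Their cost contains functions of both end values of the solution, and both functions grow at most quadratically.

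Moments other than the second have also been studied. Pardoux and Peng obtained $L^p$ bounds for $p>2$ under an extra structural condition on the noise coefficient. The range $1<p<2$ is treated, without jumps, by Aman in \cite{Am} and Owo in \cite{Ow}. For coupled equations with jumps but no backward noise one can see Li and Wei, \cite{LW}. In these works the data are assumed to have the integrability that is proved for the solution. For a class of linear stochastic PDEs, Brze\'zniak and Veraar, \cite{BV}, found the exact dependence of the available moments on the size of the gradient noise.

We work with the system of \cite{AG}, the control being absorbed into the random coefficients. With $\zeta=(y,Y,z,Z,k)$ it reads
\begin{equation}\label{sys}
\left\{\begin{array}{l}
dy_t=b(t,\zeta_t)dt+\sigma(t,\zeta_t)dW_t+\int_\Theta\varphi(t,\zeta_t,\rho)\tilde N(d\rho,dt)-z_t\dB_t,\\[1mm]
dY_t=-f(t,\zeta_t)dt-g(t,\zeta_t)\dB_t+Z_tdW_t+\int_\Theta k_t(\rho)\tilde N(d\rho,dt),\\[1mm]
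y_0=x_0,\qquad Y_T=c\,y_T+\xi .
\end{array}\right.
\end{equation}
Here $Y_0$ is a functional of $B$ alone, while $y_T$ is a functional of $W$ and $N$ alone. The coefficient $g$ may depend on $k$, as it does in the example of \cite{AG}, and $\varphi$ may depend on $z$. So one equation turns Poisson noise into Gaussian noise, and the other does the opposite. What do these exchanges do to the moments of $Y_0$ and $y_T$? We have not found this question in the literature.

The two ends behave very differently. For strongly monotone Lipschitz systems with bounded $x_0$ and bounded free terms, $Y_0$ \emph{gains} integrability: $\xi\in L^2$ implies $Y_0\in L^q$ for all $q<1+1/\kappa$, with $\kappa<1$ as in (H2) below. This exponent cannot be raised (Theorem~\ref{thA}). For a single BDSDE we obtain the exact $L^p$--$L^q$ range for $p\ge2$. It depends on whether the equation is scalar and on whether the jumps have finite activity (Theorem~\ref{thB}). On the other hand, $y_T$ can \emph{lose} every moment above the second. For a scalar linear system started from $\psi(B_T)$, it has such a moment exactly when $\psi$ is an entire function of order less than two (Theorem~\ref{thC}).

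Several ideas are borrowed. The simplest linear case of Theorem~\ref{thB} is Nelson's theorem, \cite{Nel}, which Neveu proved by stochastic calculus in \cite{Nev}. The case $p=2$ parallels the threshold of \cite{BV}. For coupled systems we use Minty's variables $Y\pm y$, \cite{Mi}, and Burkholder's function, \cite{Bu}. Our extremal system is modelled on Burkholder's extremal martingales and uses a stopping rule of Az\'ema--Yor type, \cite{AY}. The exponent $1+1/\kappa$ is familiar from Astala's theorem on quasiconformal maps, \cite{As}. That Poisson space lacks hypercontractivity is known from Surgailis, \cite{Su}; see also \cite{NPY}. The link between Gaussian and Poisson $L^2$ spaces through entire functions appears in \cite{AKK}.

Section~\ref{sec2} fixes the notation and the hypotheses. The three theorems and an example are in Section~\ref{sec3}, and the theorems are proved in Section~\ref{sec4}.

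\section{Formulation of the problem and assumptions}\label{sec2}

Let $W$ and $B$ be Brownian motions in $\mathbb R^d$ and $\mathbb R^l$. Let $N$ be a Poisson random measure on $\Theta\times[0,T]$ with intensity $\nu(d\rho)dt$, where $\nu$ is $\sigma$-finite, and put $\tilde N=N-\nu\,dt$. The three noises are independent. With null sets added, let
\[
\mathcal G_t=\sigma(B_r-B_t:\ t\le r\le T),\qquad \mathcal F_t=\mathcal F_t^W\vee\mathcal F_t^N\vee\mathcal G_t .
\]
We write $|\cdot|$ for the norms of Euclidean spaces, of $L^2(\nu;\mathbb R^m)$ and of their Hilbert products, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. The space $\mathcal M^2$ consists of the measurable processes $X$ such that $X_t$ is $\mathcal F_t$-measurable for a.e.\ $t$ and $\E\int_0^T|X_t|^2dt<\infty$. In stochastic integrals we take predictable versions.

Conditioning on $B$ will be used throughout. We set
\[
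\E^B=\E[\,\cdot\mid\mathcal G_0],\qquad (X,X')_B=\E^B\langle X,X'\rangle,\qquad \|X\|_B^2=(X,X)_B,
\]
and, for a process $X$,
\[
[X]_q=\Big\|\Big(\int_0^T\|X_t\|_B^2\,dt\Big)^{1/2}\Big\|_q .
\]
Conditioning on $W$ instead defines $(\cdot,\cdot)_W$, $\|\cdot\|_W$ and $[\,\cdot\,]_q^W$.

An \emph{It\^o process} is a process $X$, with $X_t\in L^2(\mathcal F_t)$ for all $t$, of the form
\[
X_t=X_T+\int_t^TX^0_rdr+\int_t^TX^B_r\dB_r-\int_t^TX^W_rdW_r-\int_t^T\!\!\int_\Theta X^N_r(\rho)\tilde N(d\rho,dr),
\]
with integrands in $\mathcal M^2$. We put $X^F=(X^W,X^N)$. Note that $\E\sup_t|X_t|^2<\infty$.

In (\ref{sys}) both $y$ and $Y$ take values in $\mathbb R^m$, and $x_0\in L^2(\mathcal F_0)$, $\xi\in L^2(\mathcal F_T)$. A solution is a process $\zeta\in\mathcal M^2$ for which $y$ and $Y$ are It\^o processes satisfying (\ref{sys}). Thus
\[
(y^0,y^B,y^F)=(-b,z,(\sigma,\varphi)),\qquad (Y^0,Y^B,Y^F)=(f,g,(Z,k)).
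\]
Let us write
\[
A=(-f,b,-g,\sigma,\varphi),\qquad G=(g,-\sigma,-\varphi),\qquad \mathsf z=(z,Z,k),
\]
and let $\Delta$ denote the increment between two points $\zeta,\zeta'$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] We have $c>0$ and $A(\cdot,\zeta)\in\mathcal M^2$ for each $\zeta$. There are $L,\mu>0$ such that
\[
|\Delta A|\le L|\Delta\zeta|,\qquad\langle\Delta A,\Delta\zeta\rangle\le-\mu|\Delta\zeta|^2 .
\]
\item[(H2)] The constant $\kappa\in(0,1)$ is such that, whenever $\Delta y=\Delta Y=0$,
\[
|\Delta G-\Delta\mathsf z|\le\kappa\,|\Delta G+\Delta\mathsf z| .
\]
\end{itemize}

\begin{remark}\rm
Condition (H2) only names a constant. Indeed, (H1) implies it as soon as $\kappa^2\ge(1+L^2-2\mu)/(1+L^2+2\mu)$. Condition (H1) covers the assumptions (A1)--(A3) of \cite{AG} when the two dimensions agree and both monotonicity constants are positive. The matrix $R$ used there is removed by taking $Ry$ as the forward variable.
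\end{remark}

The next result is essentially that of \cite{PS,ZS}. We include the standard argument because the statement in \cite{ZS} carries additional contraction hypotheses.

\begin{theorem}\label{exist}
Under (H1), system (\ref{sys}) has a unique solution, and
\begin{equation}\label{L2}
\|y_T\|_2+\|Y_0\|_2+[\zeta]_2\le C\big(\|x_0\|_2+\|\xi\|_2+[A(\cdot,0)]_2\big).
\end{equation}
\end{theorem}

\begin{proof}
Integration by parts (Lemma~\ref{ito}) for $\langle y,Y\rangle$ gives
\[
c\|y_T\|_2^2+\mu[\zeta]_2^2\le\|\xi\|_2\|y_T\|_2+\|x_0\|_2\|Y_0\|_2+[A(\cdot,0)]_2[\zeta]_2 .
\]
The backward equation gives $\|Y_0\|_2\le C(\|y_T\|_2+\|\xi\|_2+[\zeta]_2+[A(\cdot,0)]_2)$, and (\ref{L2}) follows. The same estimate holds for differences of solutions, whence uniqueness.

Suppose first that $c=1$ and $A(t,\zeta)=-\zeta+a_t$ with $a\in\mathcal M^2$. Then $e^{-t}(Y-y)$ has a prescribed terminal value and prescribed $dt$- and $\dB$-integrands. Next, $e^t(Y+y)$ has the initial value $(Y_0-y_0)+2x_0$ and prescribed $dt$-, $dW$- and $\tilde N$-integrands. The two processes are constructed in this order by martingale representation, as in \cite{PP,ZS}.

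Now consider the coefficients $\theta A-(1-\theta)\zeta+a$ and $\theta c+1-\theta$, for $0\le\theta\le1$. By (\ref{L2}), the pair $(\zeta,y_T)$ is Lipschitz in $(a,\xi)$ uniformly in $\theta$. So the contraction principle carries solvability for all $(a,\xi)$ from $\theta$ to $\theta+\delta$, with $\delta>0$ independent of $\theta$.
\end{proof}

We shall also consider a backward equation on its own:
\begin{equation}\label{bd}
\left\{\begin{array}{l}
dY_t=-f(t,Y_t,Z_t,k_t)dt-g(t,Y_t,Z_t,k_t)\dB_t+Z_tdW_t+\int_\Theta k_t(\rho)\tilde N(d\rho,dt),\\[1mm]
Y_T=\xi .
\end{array}\right.
\end{equation}
For it, (H1) and (H2) are replaced by the usual condition.
\begin{itemize}
\item[(H3)] For fixed $(Y,Z,k)$ the processes $f,g$ belong to $\mathcal M^2$, and $f(\cdot,0)$, $g(\cdot,0)$ are bounded. The map $f$ is $L$-Lipschitz, and for some $\alpha,\beta\in(0,1)$,
\[
|\Delta g|^2\le L|\Delta Y|^2+\alpha|\Delta Z|^2+\beta|\Delta k|^2 .
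\]
\end{itemize}
Under (H3), equation (\ref{bd}) has a unique solution in $\mathcal M^2$ for each $\xi\in L^2(\mathcal F_T)$; see \cite{SL} or \cite[Proposition 2.2]{ZS}.

\section{Hypercontractivity and critical moments}\label{sec3}

We begin with the fully coupled system. Observe that only the $L^2$ norm of $\xi$ enters (\ref{main}).

\begin{theorem}\label{thA}
Let $0<\kappa<1$.

(i) If (H1) and (H2) hold and $2\le q<1+1/\kappa$, then the solution of (\ref{sys}) satisfies
\begin{equation}\label{main}
\|Y_0\|_q+[\zeta]_q\le C\big(\|\xi\|_2+\|x_0\|_q+[A(\cdot,0)]_q\big),
\end{equation}
where $C$ depends only on $q,\kappa,L,\mu,c$ and $T$.

(ii) If in addition $\nu=0$, then
\[
\|y_T\|_q\le C\big(\|x_0\|_2+\|\xi\|_q+[A(\cdot,0)]^W_q\big).
\]

(iii) For each $q>1+1/\kappa$ there is a scalar linear system with random coefficients satisfying (H1) and (H2), with $x_0=0$, $\xi=1$ and $A(\cdot,0)=0$, for which $\E|Y_0|^q=\infty$.
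\end{theorem}

\begin{remark}\rm
We make no claim at $q=1+1/\kappa$ itself. The difference of the solutions for two sets of data, or for two controls, solves a system with the same constants. Hence (\ref{main}) is also a stability estimate.
\end{remark}

For equation (\ref{bd}) we can settle the endpoint as well. Given $2\le p<\infty$, put $q^*=\min(q_W,q_N)$, where
\[
q_W=\begin{cases}1+(p-1)/\alpha&\text{if } m=1,\\ 1+1/\alpha&\text{if } m\ge2,\end{cases}
\]
\[
q_N=\begin{cases}\infty&\text{if }\nu=0,\text{ or if }\nu(\Theta)<\infty\text{ and }p>2,\\ 1+1/\beta&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thB}
Fix $m$, $\nu$, the constants $\alpha,\beta\in(0,1)$, and $2\le p<\infty$.

(i) If (H3) holds and $2\le q<q^*$, then there is $C$ such that the solutions of (\ref{bd}) with terminal values $\xi,\xi'\in L^p$ satisfy
\begin{equation}\label{hyp}
\|Y_0-Y_0'\|_q\le C\|\xi-\xi'\|_p .
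\end{equation}
Moreover, $Y_0\in L^q$.

(ii) If also $f=0$ and $g$ does not depend on $Y$, then (\ref{hyp}) holds with $C=1$ for $q=\min(q_W,1+1/\beta)$, and for $q=q_W$ when $\nu=0$.

(iii) There are a homogeneous linear equation with deterministic coefficients satisfying (H3), and $\xi\in L^p$, such that $Y_0\notin L^{q^*}$.
\end{theorem}

\begin{remark}\rm
Take $m=d=l=1$, $\nu=0$, $f=0$ and $g=\sqrt\alpha\,Z$. The map $\xi\mapsto Y_0$ then sends the stochastic exponential of a Wiener integral $\int\theta\,dW$ to that of $\sqrt\alpha\int\theta\,dB$. So it is an Ornstein--Uhlenbeck operator, and (ii) is Nelson's inequality.

With jumps the restriction $p\ge2$ is necessary. In case (c) of the proof of (iii) we have $\log\|\xi\|_p=O(j^p)$ for $1\le p<2$, whereas $\log\|Y_0\|_q$ is of order $j^2$ for every $q>1$. Thus the $L^p$ estimates of \cite{Am,Ow} have no general analogue when $g$ depends on $k$.
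\end{remark}

We turn to $y_T$ in the presence of jumps. Fix $O\subset\Theta$ with $0<\lambda=\nu(O)<\infty$ and put $\mathbf e=\lambda^{-1/2}1_O$. Take $m=d=l=1$, $0<\kappa<1$ and
\begin{equation}\label{lin}
f=y,\quad b=-Y,\quad g=z,\quad\sigma=-Z,\quad\varphi=2\kappa z\,\mathbf e-k,\quad c=1,\quad\xi=0 .
\end{equation}
Then (H2) holds, and (H1) holds with $\mu=1-\kappa$.

For a function $\psi$ on $\mathbb R$, let $\varrho(\psi)$ be the infimum of those $r\in[1,2]$ for which $\psi$ agrees a.e.\ with an entire function satisfying, for some $C$,
\begin{equation}\label{growth}
|\psi(x)|\le Ce^{C|x|^r},\qquad x\in\mathbb C .
\end{equation}
We put $\varrho(\psi)=2$ if there is no such $r$.

\begin{theorem}\label{thC}
Let $x_0=\psi(B_T)\in L^2$. The solution of (\ref{sys}) with the coefficients (\ref{lin}) satisfies
\[
\sup\{q:\ \E|y_T|^q<\infty\}=\frac{\varrho(\psi)}{\varrho(\psi)-1}\in[2,\infty].
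\]
\end{theorem}

This critical moment does not depend on $\kappa$, $\lambda$ or $T$. It is $\infty$ for $\psi=\sin$ and $2$ for $\psi=\arctan$. For $r\ge2$ it equals $r$ for the bounded function $\psi(x)=\int_0^\infty\cos(x\theta)e^{-\theta^r}d\theta$. Indeed, this even function has $|\psi^{(2n)}(0)|=\Gamma((2n+1)/r)/r$, so its order is $r/(r-1)$. The loss of moments also occurs without any randomness in the data.

\begin{example}\label{ex}\rm
Let $t_0=T/2$, $x_0=\xi=0$, $c=1$ and
\begin{gather*}
f=y-\Psi,\qquad b=-Y+\Psi,\qquad \Psi=\tfrac12 1_{\{t\le t_0\}}e^{-t}\arctan\big(e^{-t}(Y-y)\big),\\
g=z+e^t1_{\{t>t_0\}},\qquad\sigma=-Z,\qquad\varphi=\kappa(g+z)\mathbf e-k .
\end{gather*}
These coefficients are deterministic and smooth in $\zeta$. They satisfy (H2), and (H1) with $\mu=\min(1/2,1-\kappa)$. In terms of $P=Y-y$ and $Q=Y+y$ the system is
\begin{gather*}
P^0=-P,\qquad P^B=e^t1_{\{t>t_0\}},\qquad P_T=0,\\
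Q^0=Q-2\Psi,\qquad Q^W=0,\qquad Q^N=\kappa Q^B\mathbf e,\qquad Q_0=P_0 .
\end{gather*}
Hence $P_t=e^t(B_T-B_{t\vee t_0})$. With $D=B_T-B_{t_0}$ we get $e^tQ_t=D+t\arctan D$ for $t\le t_0$. On $[t_0,T]$ the equation for $Q$ is the one satisfied by $y$ in Theorem~\ref{thC}; see (\ref{yeq}). The function $x+t_0\arctan x$ is not entire, and $y_T=Q_T/2$. Consequently $Y_0=D$ is Gaussian, while
\[
\E|y_T|^q=\infty\quad\text{for every }q>2 .
\]
\end{example}

These results separate the two boundary costs of \cite{AG}. Suppose that (H1) and (H2) hold uniformly in the control, and that $x_0$ and $A(\cdot,0)$ are uniformly bounded. Then an initial cost with growth of any order less than $1+1/\kappa$ has bounded expectation over all controls. By Example~\ref{ex}, no power above the second is safe for the terminal cost.

\section{Proofs}\label{sec4}

We say that a real $(\mathcal G_t)$-adapted process $U$ has \emph{drift} $D$ and \emph{volatility} $D'$ if
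\[
U_t=U_T+\int_t^TD_r\,dr+\int_t^TD'_r\dB_r .
\]
In the time variable $T-t$ this is an ordinary continuous semimartingale with a deterministic starting point. It\^o's formula, martingales and stopping times for such processes refer to this direction of time. We always take continuous versions. The letters $C$ and $c_1$ denote positive constants that may change from line to line.

Let us first give a conditional form of the It\^o formula of \cite{PP,SL}. Put $\mathcal R_\phi(x,h)=\phi(x+h)-\phi(x)-\phi'(x)h$ and $\phi''[M]=\operatorname{tr}(M^*\phi''M)$.

\begin{lemma}\label{ito}
Let $X$ be an It\^o process, and let $\phi\in C^2$ have bounded second derivatives. Then $\E^B\phi(X_t)$ has volatility $\E^B[\phi'(X)X^B]$ and drift
\[
\E^B\Big[\phi'(X)X^0+\tfrac12\phi''(X)[X^B]-\tfrac12\phi''(X)[X^W]-\int_\Theta\mathcal R_\phi(X,X^N)\,d\nu\Big].
\]
In particular, $\|X\|_B^2$ has drift $2(X,X^0)_B+\|X^B\|_B^2-\|X^F\|_B^2$.
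\end{lemma}

\begin{proof}
For $s\le r\le t$ put
\[
X'_r=X_s+\int_s^rX^WdW+\int_s^r\!\!\int_\Theta X^Nd\tilde N,\qquad
X''_r=X_t+\int_r^tX^0_u\,du+\int_r^tX^B\dB .
\]
Since $X'_t=X''_s$, we have
\[
\phi(X_s)-\phi(X_t)=[\phi(X''_s)-\phi(X''_t)]-[\phi(X'_t)-\phi(X'_s)].
\]
Expand both brackets by the classical It\^o formula: the first backwards in the filtration $\mathcal F_T\vee\mathcal G_r$, the second forwards in $\mathcal F_r\vee\mathcal G_0$. The stochastic integrals are true martingales. So $\E^B$ annihilates the forward ones, and by independence it commutes with the backward one.

Now sum over a partition and let its mesh tend to zero. Almost surely, $X'_r$ and $X''_r$ tend to $X_r$ for a.e.\ $r$, and they are bounded by a fixed square integrable random variable. Dominated convergence, applied to the drifts and to the quadratic variation of the error, gives the formula.
\end{proof}

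The next lemma is the main step for coupled systems. Its point is that Burkholder's function also accommodates the terms coming from $P^F$ and $Q^F$, which are absent for martingales, provided that $\|Q\|_B\le\|P\|_B$.

\begin{lemma}\label{burk}
Let $q>2$, $0<\kappa_1<1/(q-1)$ and $K,\varepsilon>0$. Let $P,Q$ be It\^o processes, and let $a\ge0$ be $(\mathcal G_t)$-adapted with $\int_0^Ta\,dt\in L^{q/2}$. Put
\[
S=\|P\|_B,\qquad \mathcal E=\|Q^B\|_B^2+\|P^F\|_B^2 .
\]
Assume that $\varepsilon\le\|Q\|_B\le S$ and
\begin{align}
\|P^B\|_B^2+\|Q^F\|_B^2&\le\kappa_1^2\mathcal E+K(S^2+a),\label{b1}\\
\|P^0\|_B^2+\|Q^0\|_B^2&\le K(\mathcal E+S^2+a).\label{b2}
\end{align}
Then, with $C$ depending only on $q,\kappa_1,K$ and $T$,
\[
\E\sup_tS_t^q+\E\Big(\int_0^T\mathcal E\,dt\Big)^{q/2}\le C\Big(S_T^q+\E\Big(\int_0^Ta\,dt\Big)^{q/2}\Big).
\]
\end{lemma}

\begin{proof}
Choose $\kappa_2\in(\kappa_1,1/(q-1))$ and set $R=\kappa_2\|Q\|_B\le\kappa_2S$. By Lemma~\ref{ito}, the volatilities $\pi$ of $S$ and $\chi$ of $R$ satisfy $|\pi|\le\|P^B\|_B$ and $|\chi|\le\kappa_2\|Q^B\|_B$. The drifts of $S$ and $R$ are
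\[
\frac{2(P,P^0)_B+\|P^B\|_B^2-\|P^F\|_B^2-|\pi|^2}{2S},\qquad
\frac{\kappa_2^2\big(2(Q,Q^0)_B+\|Q^B\|_B^2-\|Q^F\|_B^2\big)-|\chi|^2}{2R}.
\]
Put $\Sigma=S+R$ and
\[
V=u(S,R)=\big(S-(q-1)R\big)\Sigma^{q-1}=\Sigma^q-qR\,\Sigma^{q-1}.
\]
Then $(1-(q-1)\kappa_2)S^q\le V\le2^qS^q$. Differentiation gives
\[
u_S=q\vartheta S\,\Sigma^{q-2},\qquad u_R=-q(q-1)R\,\Sigma^{q-2},\qquad\vartheta:=1-(q-2)R/S,
\]
and
\[
u_{SS}|\pi|^2+2u_{SR}\langle\pi,\chi\rangle+u_{RR}|\chi|^2
=q(q-1)\Sigma^{q-2}\Big(|\pi|^2-|\chi|^2-\frac{(q-2)R}{\Sigma}|\pi+\chi|^2\Big).
\]
So the drift of $V$ is at most $\frac q2\Sigma^{q-2}J+CS^{q-1}(\|P^0\|_B+\|Q^0\|_B)$, where
\[
J=\vartheta\big(\|P^B\|_B^2-|\pi|^2-\|P^F\|_B^2\big)
+(q-1)\big(|\pi|^2-\kappa_2^2\|Q^B\|_B^2+\kappa_2^2\|Q^F\|_B^2\big).
\]
Since $(q-1)\kappa_2<1$, we have
\[
(q-1)\kappa_2^2\le\kappa_2\le1-(q-2)\kappa_2\le\vartheta\le q-1 .
\]
Together with $|\pi|\le\|P^B\|_B$ and (\ref{b1}), this yields
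\[
\frac J{q-1}\le\|P^B\|_B^2+\|Q^F\|_B^2-\kappa_2^2\mathcal E\le-(\kappa_2^2-\kappa_1^2)\mathcal E+K(S^2+a).
\]
By (\ref{b2}) and Young's inequality, the drift of $V$ is therefore at most
\[
-c_1S^{q-2}\mathcal E+C(V+S^{q-2}a).
\]
The square of its volatility is at most $CS^{2q-2}(\mathcal E+S^2+a)$.

For large $j$, let $\tau$ be the first time, starting from $T$, at which $S_t+\int_t^T\mathcal E\,dr$ reaches $j$, with $\tau=0$ if it never does. Put
\[
\bar S=\sup_{[\tau,T]}S,\qquad\Lambda=S_T^q+\E\Big[\bar S^{q-2}\int_0^Ta\,dt\Big].
\]
Taking expectations in the equation for $e^{C't}V_t$, with $C'$ large, gives
\[
\E\int_\tau^TS^{q-2}(\mathcal E+S^2+a)\,dt\le C\Lambda .
\]
By the Burkholder--Davis--Gundy (BDG) inequality,
\[
\E\bar S^q\le C\Lambda+C\,\E\Big[\bar S^{q/2}\Big(\int_\tau^TS^{q-2}(\mathcal E+S^2+a)dt\Big)^{1/2}\Big]\le C\Lambda+\tfrac12\E\bar S^q .
\]
Young's inequality in $\Lambda$ now gives the required bound for $\E\bar S^q$.

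Finally, $S^2-\|Q\|_B^2$ has drift at most $-c_1\mathcal E+C(S^2+a)$ and squared volatility at most $CS^2(\mathcal E+S^2+a)$. Hence, by BDG again,
\[
\E\Big(\int_\tau^T\mathcal E\,dt\Big)^{q/2}\le C\,\E\Big[\bar S^q+\Big(\int_0^Ta\,dt\Big)^{q/2}+\bar S^{q/2}\Big(\int_\tau^T\mathcal E\,dt\Big)^{q/4}\Big].
\]
Absorb the last term by Young's inequality and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thA}]
(i) By (\ref{L2}) we may assume that $q>2$. We may also assume that the right side of (\ref{main}) is finite. Write $\bar y_t=\E[x_0\mid\mathcal G_t]=\E x_0+\int_t^T\bar z\,\dB$, so that $[\bar y]_q+[\bar z]_q\le C\|x_0\|_q$. Subtracting $(\bar y,0,\bar z,0,0)$ from $\zeta$ preserves (H1) and (H2), and reduces the proof to the case $x_0=0$.

By Lemma~\ref{ito} and (H1), the process $(y_t,Y_t)_B$ has drift
\[
-(A(t,\zeta_t),\zeta_t)_B\ge-\frac1{4\mu}\|A(t,0)\|_B^2 .
\]
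It vanishes at $t=0$, and its stochastic integral is a martingale. Therefore
\begin{equation}\label{cone}
4(y_t,Y_t)_B\le M_t:=\frac1\mu\,\E\Big[\int_0^T\|A(r,0)\|_B^2\,dr\;\Big|\;\mathcal G_t\Big].
\end{equation}
For $\varepsilon>0$ define the martingale
\[
n_t=\varepsilon+\E\big[\sup_rM_r^{1/2}\mid\mathcal G_t\big]=n_T+\int_t^T\theta_r\dB_r .
\]
Then $n_t^2\ge\varepsilon^2+M_t$. Doob's inequality in $L^{q/2}$ and BDG give
\[
n_T+[\theta]_q\le C\big(\varepsilon+[A(\cdot,0)]_q\big).
\]

We apply Lemma~\ref{burk} to the $\mathbb R^{m+1}$-valued processes
\[
P=(Y-y,\,n),\qquad Q=(Y+y,\,\varepsilon),
\]
with $a=\|A(\cdot,0)\|_B^2+|\theta|^2$. By (\ref{cone}) we have $\varepsilon\le\|Q\|_B\le S$, and hence $\|y\|_B,\|Y\|_B\le S$. From (\ref{sys}),
\[
\mathcal E=\|G+\mathsf z\|_B^2,\qquad\|P^B\|_B^2+\|Q^F\|_B^2=\|G-\mathsf z\|_B^2+|\theta|^2 .
\]
Comparing $\zeta$ with $(y,Y,0,0,0)$ in (H2), we get
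\[
|G-\mathsf z|\le\kappa|G+\mathsf z|+2|A(t,0)|+2L(|y|+|Y|).
\]
This gives (\ref{b1}) for any $\kappa_1\in(\kappa,1/(q-1))$. Since $2|\mathsf z|\le|G+\mathsf z|+|G-\mathsf z|$, it also gives $\|\zeta\|_B^2\le C(\mathcal E+S^2+a)$, and so (\ref{b2}).

It remains to look at the two ends. The variable $Y_T-y_T$ is independent of $B$, so $S_T\le\|Y_T-y_T\|_2+n_T$, which is controlled by (\ref{L2}). The variable $Y_0$ is $\mathcal G_0$-measurable, so $|Y_0|=\|Y_0\|_B\le S_0$. Lemma~\ref{burk} now gives (\ref{main}) as $\varepsilon\to0$.

\medskip
(ii) When $\nu=0$, reversing time interchanges the roles of $B$ and $W$ in Lemmas~\ref{ito} and~\ref{burk}. Since $4\langle y_T,Y_T\rangle\ge-|\xi|^2/c$, the argument for (\ref{cone}) gives
\[
-4(y_t,Y_t)_W\le M_t:=\E\Big[\frac{|\xi|^2}c+\frac1\mu\int_0^T\|A(r,0)\|_W^2\,dr\;\Big|\;\mathcal F_t^W\Big].
\]
Define $n$ from this $M$ as before, with $\mathcal F^W_t$ in place of $\mathcal G_t$, and take $P=(Y+y,n)$ and $Q=(Y-y,\varepsilon)$. We have interchanged both the two noises and the two processes $Y\pm y$. So the two sides of (\ref{b1}) again involve $G-\mathsf z$ and $G+\mathsf z$, in this order. The rest of the proof of (i) applies, the starting value $\|Y_0+x_0\|_2$ being controlled by (\ref{L2}).

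\medskip
(iii) Put $t_0=T/2$. Choose $\varepsilon>0$ so small that $\gamma=e^{-2\varepsilon T}$ satisfies $q\ge1+1/(\gamma\kappa)$. The process
\[
X_t=\int_t^T(r-t_0)^{-1}\dB{}^1_r,\qquad t_0<t\le T,
\]
is a Brownian motion run by a deterministic clock that tends to infinity as $t\downarrow t_0$. Let $\ell$ be its local time at $0$, normalized so that $|X|-\ell$ is a martingale. Put $H=1+\kappa(\ell-|X|)$. By Tanaka's formula, $H^B=-\kappa\operatorname{sgn}(X)X^B$.

Let $\tau$ be the first time, starting from $T$, at which $|X|=\gamma H$. Equivalently, $|X|=\gamma(1+\kappa\ell)/(1+\gamma\kappa)$ at that time. Excursions of $|X|$ higher than $h$ occur at rate $1/h$ per unit of local time, \cite[Chapter XII]{RY}. Hence $\tau>t_0$ a.s.\ and
\begin{equation}\label{tail}
\mathbb P(\ell_\tau>x)=\exp\Big(-\int_0^x\frac{1+\gamma\kappa}{\gamma(1+\kappa r)}\,dr\Big)=(1+\kappa x)^{-1-1/(\gamma\kappa)} .
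\end{equation}
Stop $X$ and $H$ at $\tau$. They become martingales on $[t_0,T]$ bounded by $1+\kappa\ell_\tau\in L^2$, and $H_{t_0}=(1+\kappa\ell_\tau)/(1+\gamma\kappa)$.

Take $c=\xi=1$, $\sigma=-Z$ and $\varphi=-k$. On $[t_0,T]$ take
\[
f=\varepsilon y,\qquad b=-\varepsilon Y,\qquad g=\frac{1+j_t}{1-j_t}\,z,\qquad j_t=-\kappa e^{-2\varepsilon(T-t)}\operatorname{sgn}X_t .
\]
Since $g-z=j_t(g+z)$, the equations on $[t_0,T]$ and the terminal condition are satisfied by
\[
Y_t-y_t=e^{-\varepsilon(T-t)}H_t,\qquad Y_t+y_t=e^{\varepsilon(T-t)}X_t,\qquad z=y^B,\qquad Z=k=0 .
\]
At $t_0$ we have $(Y+y)/(Y-y)=\pm e^{-\varepsilon T}$. So the $\mathcal G_{t_0}$-measurable variable $\vartheta=-(y_{t_0}/Y_{t_0})\coth t_0$ takes just two values, both positive.

On $[0,t_0)$ take $f=y/\vartheta$, $b=-\vartheta Y$ and $g=z$. The solution continues as
\[
y_t=-\vartheta Y_0\sinh t,\qquad Y_t=Y_0\cosh t,\qquad Y_0=Y_{t_0}/\cosh t_0,
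\]
with $\mathsf z=0$, and it has $y_0=0$. The coefficients satisfy (H1) and (H2) because $|j_t|\le\kappa$. Finally, $Y_0\ge c_1(1+\kappa\ell_\tau)$, which is not in $L^q$ by (\ref{tail}).
\end{proof}

For Theorem~\ref{thB} we need Lemma~\ref{ito} for $\phi=|x|^p$, although the solution is only known to be square integrable.

\begin{lemma}\label{power}
Let $\alpha,\beta\in(0,1)$ and $K,a\ge0$ be constants. Let $Y$ be an It\^o process with $Y_T\in L^p$ and $Y^F=(Z,k)$, such that
\begin{equation}\label{dom}
|Y^0|^2\le K(a^2+|Y|^2+|Z|^2+|k|^2),\qquad |Y^B|^2\le K(a^2+|Y|^2)+\alpha|Z|^2+\beta|k|^2 .
\end{equation}
Assume that $p=2$, or that $m=1$, $p>2$ and $(p-1)\beta<1$. Put $U=\E^B|Y|^p$ and $I(X)=\E^B[|Y|^{p-2}|X|^2]$. Then $U$ has volatility of norm at most $p\sqrt{UI(Y^B)}$, and drift at most
\[
p\sqrt{UI(Y^0)}+\frac p2\Big((p-1)\big(I(Y^B)-I(Z)\big)-I(k)\Big).
\]
\end{lemma}

\begin{proof}
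For $p=2$ this follows from Lemma~\ref{ito}. Let $m=1$ and $p>2$. Define $\phi_j$ by $\phi_j(0)=\phi_j'(0)=0$ and $\phi_j''(x)=p(p-1)(|x|\wedge j)^{p-2}$. For $0\le\theta\le1$ we have $\theta^{p-2}\phi_j''(x)\le\phi_j''(\theta x)\le\phi_j''(x)$. Integrating in $\theta$, we get
\[
\frac{\phi_j''(x)}{p-1}\le\frac{\phi_j'(x)}x\le\phi_j''(x),\qquad x^2\phi_j''(x)\le p(p-1)\phi_j(x).
\]
In particular, $(a^2+x^2)\phi_j''(x)\le C(a^p+\phi_j(x))$. Also $\phi_j'(x)/x$ increases with $|x|$, so $\phi_j$ is a convex function of $x^2$. The tangent line inequality for that function gives
\begin{equation}\label{breg}
\mathcal R_{\phi_j}(x,h)\ge\frac{\phi_j'(x)}{2x}\,h^2\ge\frac{\phi_j''(x)}{2(p-1)}\,h^2 .
\end{equation}
By Lemma~\ref{ito}, the drift of $U^j=\E^B\phi_j(Y)$ is at most
\[
\tfrac12\E^B\Big[\phi_j''(Y)\Big(2|Y||Y^0|+|Y^B|^2-|Z|^2-\frac{|k|^2}{p-1}\Big)\Big].
\]
By (\ref{dom}), and since $\alpha<1$ and $(p-1)\beta<1$, this is at most
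\[
C(a^p+U^j)-c_1\E^B\big[\phi_j''(Y)(|Z|^2+|k|^2)\big],
\]
with constants independent of $j$. Thus $e^{Ct}(a^p+U^j_t)$ is a nonnegative supermartingale whose starting value is bounded in $j$. The maximal inequality and monotone convergence give
\[
\sup_{j,t}U^j_t<\infty,\qquad\int_0^T\big(I(Z)+I(k)\big)dt<\infty\qquad\text{a.s.}
\]
By (\ref{dom}), $I(Y^0)$ and $I(Y^B)$ are a.s.\ integrable too.

We can now let $j\to\infty$ in the formula of Lemma~\ref{ito}. The values $U^j_t$ and the term containing $\mathcal R_{\phi_j}$ converge monotonically, because $\phi_j''$ increases with $j$. The other integrals converge by dominated convergence, and so the limit of the $\mathcal R$-term is finite. Hence the formula holds for $\phi=|x|^p$. The stated bounds follow from the Cauchy--Schwarz inequality and the limit of (\ref{breg}), which is $\mathcal R_\phi(x,h)\ge\frac p2|x|^{p-2}h^2$.
\end{proof}

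\begin{proof}[Proof of Theorem~\ref{thB}]
\emph{Step 1: the range $q<\min(q_W,1+1/\beta)$.} Replace $p$ by $2$ if $m\ge2$, and by $\min(p,q)$ if $m=1$. This only decreases the right side of (\ref{hyp}). We then have
\begin{equation}\label{strict}
2\le p\le q,\qquad(q-1)\alpha<p-1,\qquad(q-1)\beta<1 .
\end{equation}
Let $Y$ satisfy the hypotheses of Lemma~\ref{power}, and put $\hat U=U+a^p+\varepsilon$ with $\varepsilon>0$. By It\^o's formula, the drift of $\hat U^{q/p}$ is at most
\[
\frac q2\,\hat U^{q/p-1}\Big(2\sqrt{UI(Y^0)}+(q-1)I(Y^B)-(p-1)I(Z)-I(k)\Big).
\]
Here the second order term contributes at most $(q-p)I(Y^B)$ to the bracket. By (\ref{dom}), (\ref{strict}) and Young's inequality, this drift is at most $C\hat U^{q/p}$, with $C=0$ if $K=0$. So $e^{Ct}\hat U_t^{q/p}$ is a nonnegative supermartingale. Since $U_0=|Y_0|^p$ and $U_T=\E|Y_T|^p$, letting $\varepsilon\to0$ gives
\begin{equation}\label{gen}
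\E|Y_0|^q\le e^{CT}\big(\E|Y_T|^p+a^p\big)^{q/p}.
\end{equation}

The difference of two solutions of (\ref{bd}) satisfies (\ref{dom}) with $a=0$, which proves (\ref{hyp}). A single solution satisfies (\ref{dom}) with $a=1$ after an arbitrarily small increase of $\alpha$ and $\beta$. This preserves (\ref{strict}), so $Y_0\in L^q$.

In the setting of (ii), the difference satisfies (\ref{dom}) with $K=a=0$. The constant in (\ref{gen}) is then $1$, and we may let $q$ increase to the endpoint. If $\nu=0$, then $\beta$ can be taken arbitrarily small. This proves (ii), and it proves (i) except in the following case.

\medskip
\emph{Step 2: $0<\nu(\Theta)<\infty$, $p>2$ and $q<q_W$.} Choose $p_1\in(2,p)$ such that $q<q_W$ still holds with $p_1$ in place of $p$. Choose $w>1$ with $(q-1)\beta<w$, and let
\[
d\mathbb Q=w^{N(\Theta\times[0,T])}e^{-(w-1)\nu(\Theta)T}\,d\mathbb P .
\]
Under $\mathbb Q$ the three noises remain independent, $W$ and $B$ are Brownian motions, and $N$ has intensity $w\nu\,dt$. Written with the new compensator, (\ref{bd}) has the Lipschitz driver $f-(w-1)\int_\Theta k\,d\nu$. It satisfies (H3) with $\beta/w$ in place of $\beta$.

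The density has all moments, so $L^p(\mathbb P)$ embeds continuously in $L^{p_1}(\mathbb Q)$. It is bounded below, so the square integrable solution under $\mathbb Q$ is also the square integrable solution under $\mathbb P$. Apply Step 1 under $\mathbb Q$ with the exponent $p_1$. Since $\mathbb Q=\mathbb P$ on $\mathcal F_0$, assertion (i) follows.

\medskip
\emph{Step 3: proof of (iii).} We take $g=(g_1,0,\dots,0)$ and $f=g_1$, where $g_1$ is linear in $k$ and in the first column $Z^1$ of $Z$. Only the first coordinate of $Y$ is used, except in case (b), where the first two coordinates are identified with $\mathbb C$.

For deterministic $\theta$ and $h$, let $M$ solve
\[
dM_t=M_{t-}\Big(\theta\,dW^1_t+\int_\Theta h_t(\rho)\tilde N(d\rho,dt)\Big),\qquad M_0=1,
\]
and put $\xi=M_T$. If $\chi_t=g_1(t,\theta,h_t)$ is real, the product rule shows that the solution of (\ref{bd}) is
\[
Y_t=M_t\exp\Big(\int_t^T\chi_r\dB{}^1_r+\int_t^T\big(\chi_r-\tfrac12\chi_r^2\big)dr\Big),
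\]
with $Z^1_t=\theta Y_t$ and $k_t=h_tY_{t-}$. Hence
\begin{equation}\label{norm}
\log\|Y_0\|_q=\frac{q-1}2\int_0^T\chi_t^2\,dt+\int_0^T\chi_t\,dt .
\end{equation}
In each of the following cases we fix one equation and a sequence of terminal values indexed by $j$.
\begin{itemize}
\item[(a)] $m=1$ and $q=1+(p-1)/\alpha$. Take $g_1=\sqrt\alpha\,Z^1$, $\theta=j$ and $h=0$. Then $\chi=\sqrt\alpha\,j$ and $\log\|\xi\|_p=(p-1)j^2T/2$.
\item[(b)] $m\ge2$ and $q=1+1/\alpha$. Take $g_1=-i\sqrt\alpha\,Z^1$, $\theta=ij$ and $h=0$. Then $\chi=\sqrt\alpha\,j$ and $\log|\xi|=j^2T/2$.
\item[(c)] $p=2$, $\nu\ne0$ and $q=1+1/\beta$. Take $g_1=\sqrt\beta\int_\Theta k\,\mathbf e\,d\nu$, $\theta=0$ and $h=j\mathbf e$. Then $\chi=\sqrt\beta\,j$ and $\log\|\xi\|_2=j^2T/2$.
\item[(d)] $\nu(\Theta)=\infty$ and $q=1+1/\beta$. Choose disjoint intervals $I_j\subset[0,T]$ and sets $O_j$ of finite measure $\lambda_j>0$ with $|I_j|\sqrt{\lambda_j}\to\infty$. Take $g_1=-\sqrt{\beta/\lambda_j}\int_{O_j}k\,d\nu$ on $I_j$, and $g_1=0$ off these intervals. Let $\theta=0$ and $h=-2\cdot1_{I_j\times O_j}$. Then $\chi=2\sqrt{\beta\lambda_j}\,1_{I_j}$. Each jump only changes the sign of $M$, so $\log|\xi|=2\lambda_j|I_j|$.
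\end{itemize}
At least one of these cases applies with $q=q^*$. In every case (\ref{norm}) gives
\[
\log\|Y_0\|_q-\log\|\xi\|_p=\int_0^T\chi_t\,dt\longrightarrow\infty\qquad(j\to\infty).
\]
The linear map $\xi\mapsto Y_0$ is continuous from $L^p$ to $L^2$. If it took all its values in $L^{q^*}$, the closed graph theorem would make it bounded into $L^{q^*}$. We have just shown that it is not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thC}]
Put $N_t=N(O\times[0,t])$ and $\delta=\kappa/\sqrt\lambda$. The function
\[
u(x)=\E\big[\psi(B_T)\,e^{xB_T/T-x^2/(2T)}\big],\qquad x\in\mathbb C,
\]
is entire, and it equals $\E\psi(x+B_T)$ for real $x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{barg}
|u(x)|\le\|\psi(B_T)\|_2\,e^{|x|^2/(2T)} .
\end{equation}

We claim that $Y=y$, that
\begin{equation}\label{yeq}
y^0=y,\qquad y^W=0,\qquad y^N=\kappa\,y^B\mathbf e,
\end{equation}
and that, with $\partial=d/dx$,
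\begin{equation}\label{formula}
y_T=e^{-T}\big[(1+\delta\partial)^{N_T}u\big](-\delta\lambda T).
\end{equation}
For $\psi(x)=e^{\theta x}$ with $\theta$ real, the product rule shows that the solution is
\[
y_t=Y_t=e^{-t}\,e^{\theta(B_T-B_t)+\theta^2t/2}\,(1+\delta\theta)^{N_t}e^{-\delta\theta\lambda t},
\]
with $z_t=\theta y_{t-}$, $Z=0$ and $k=\kappa z\,\mathbf e$. Since $u(x)=e^{\theta x+\theta^2T/2}$, the claim holds in this case. These functions $\psi$ span a dense subspace of the Gaussian $L^2$ space. The solution depends linearly and continuously on $\psi$ by (\ref{L2}). By (\ref{barg}), so does each derivative of $u$ at each point. This proves the claim in general.

Let $v(x)=e^{x/\delta}u(x-\delta\lambda T)$. Then (\ref{formula}) reads $y_T=e^{-T}\delta^{N_T}v^{(N_T)}(0)$, and so
\begin{equation}\label{series}
\E|y_T|^q=e^{-(q+\lambda)T}\sum_{n\ge0}\frac{(\lambda T\delta^q)^n}{n!}\,|v^{(n)}(0)|^q .
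\end{equation}
By (\ref{barg}), $v$ has order at most $2$. Clearly $\varrho(u)=\varrho(v)$, and this number is the larger of $1$ and the order of $v$. The classical formula for the order in terms of Taylor coefficients, \cite[Chapter 2]{Bo}, gives
\[
\limsup_{n\to\infty}\frac{\log^+|v^{(n)}(0)|}{n\log n}=1-\frac1{\varrho(u)} .
\]
Therefore (\ref{series}) converges if $q(1-1/\varrho(u))<1$ and diverges if $q(1-1/\varrho(u))>1$.

It remains to show that $\varrho(u)=\varrho(\psi)$. Let $1\le r<2$. If $\psi$ is entire and satisfies (\ref{growth}), then $u(x)=\E\psi(x+B_T)$ for all complex $x$, and $u$ satisfies (\ref{growth}) too.

Conversely, let $u$ satisfy (\ref{growth}). Then so does the entire function $\tilde\psi(x)=\E u(x+iB_T)$. If $B'$ is an independent copy of $B$, the mean value property gives
\[
\E\tilde\psi(x+B_T')=\E u(x+B_T'+iB_T)=u(x).
\]
The map $\psi\mapsto u$ is injective, by the density of the exponentials. Hence $\psi=\tilde\psi$ a.e., and the proof is complete.
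\end{proof}

\end{document}
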